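\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand\ci{\perp\!\!\!\perp}
\newcommand\Pa{\textnormal{Pa}}
\newcommand\Anc{\textnormal{Anc}}
\newcommand\GG{\mathbb{G}}
\newcommand\MM{\mathbb{M}}
\newcommand\FF{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Global Markov Property\\ for a Mixture of DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of directed acyclic graphs (DAGs) lets the causal graph vary with a set of independent mixture variables. Strobl's global Markov property states that d-separation in the associated mixture graph implies conditional independence. However, the original argument requires moralization and a nested case analysis that transports paths between the DAGs. We give a short proof from first principles. Its key observation is that a shortest chain of ancestor sets drawn from different DAGs already occurs within a single DAG. The proof covers any finite number of mixture variables, whether discrete or continuous, observed or latent.
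\end{abstract}

\section{Introduction}

A global Markov property converts separation in a graph into conditional independence (CI) in a distribution. Constraint-based causal discovery depends on such a property, because the algorithms see the graph only through CI tests. The classical version concerns one DAG. Many causal processes however follow different DAGs at different times or in different populations.

Strobl \cite{Strobl} models these processes with a \textit{mixture of DAGs}, where independent \textit{mixture variables} $\bm{T}$ select the DAG that generates each sample. His main theorem says that d-separation in a \textit{mixture graph}, which holds a copy of every DAG, implies CI. The soundness of his Causal Inference over Mixtures (CIM) algorithm rests on this result.

To see the difficulty, suppose that we want to show that $\bm{A}$ and $\bm{B}$ are independent given $\bm{C}$. Within each DAG, we can sort the relevant factors of the density into a group for $\bm{A}$ and a group for $\bm{B}$. But a factor could conceivably belong with $\bm{A}$ in one DAG and with $\bm{B}$ in another. We need one way of sorting that serves all of the DAGs.

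In this paper, we obtain it from a minimal counterexample. We first absorb the unmentioned mixture variables into $\bm{A}$ and $\bm{B}$. Any obstruction to the sorting is then a chain of overlapping ancestor sets running from $\bm{A}$ to $\bm{B}$. In a shortest chain, only the first set involves $\bm{A}$ and only the last involves $\bm{B}$. We can therefore set $\bm{T}$ so that the whole chain appears in one DAG, where it contradicts d-separation.

Section \ref{sec_past} discusses earlier work, and Section \ref{sec_back} fixes terminology. We state the theorem and illustrate the argument in Section \ref{sec_mix}. Section \ref{sec_cim} derives the soundness of CIM for completeness, and Section \ref{sec_conc} concludes. The Appendix contains every proof.

\section{Related Work} \label{sec_past}

Several authors have studied CI in mixtures. Spirtes \cite{Spirtes} used a single, possibly cyclic, graph that merges the DAGs, but this graph misses some CI relations. Strobl \cite{StroblGMP} then proposed a sparser representation, for which Saeed, Panigrahi and Uhler \cite{Saeed} gave counterexamples. The latter authors introduced the mixture graph for one latent mixture variable with finitely many values, and they proved its Markov property. Later work, such as \cite{Varici}, invokes their result. Theorem 1 of \cite{Strobl} extends the statement to multivariate, continuous and partially observed $\bm{T}$. This is the theorem that we prove. Our numbering and comparisons refer to the arXiv text of \cite{Strobl} rather than the journal version.

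Other work supplies several of our ingredients. Step 1 of our proof iterates an observation of \cite{Saeed}: a mixture variable cannot be d-connected to both sides. Splitting the factorization over an ancestral set is classical \cite{Lauritzen}, as is deleting the edges that leave the conditioning set \cite[Theorem 4.1]{Darwiche}. The sets that we call cones are the \textit{unblocked ancestors} of Zhang et al.\ \cite{Zhang}, who also link overlapping sets of this kind into d-connecting paths within one DAG. The fact that a cone is determined by the mixture variables inside it resembles the self-supporting instantiations of Milch et al.\ \cite{Milch}. Our contribution is the shortest chain argument across DAGs, which lets these simple tools prove the full theorem.

\section{Background} \label{sec_back}

\subsection{Terminology}

We write $\Anc_{\GG}(\bm{Y})$ for the vertices that have a directed path, possibly of length zero, to a member of $\bm{Y}$ in $\GG$. A \textit{walk} is a sequence of vertices in which consecutive vertices are adjacent, and a \textit{path} is a walk without repeats. An interior occurrence of a vertex on a walk is a \textit{collider} if both neighboring edges point into it, and a \textit{non-collider} otherwise.

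Let $\bm{A},\bm{B},\bm{C}$ be disjoint vertex sets in a DAG $\GG$. A path is \textit{d-connecting} given $\bm{C}$ if its colliders lie in $\Anc_{\GG}(\bm{C})$ and its non-colliders lie outside $\bm{C}$. We write $\bm{A} \ci_d \bm{B} | \bm{C}$ when no such path joins $\bm{A}$ to $\bm{B}$. A walk is \textit{open} given $\bm{C}$ if its colliders lie in $\bm{C}$ and its non-colliders lie outside $\bm{C}$. The following reformulation is standard \cite{Shachter,Koster}:

\begin{lemma} \label{lem_walk}
We have $\bm{A} \ci_d \bm{B} | \bm{C}$ if and only if no walk between $\bm{A}$ and $\bm{B}$ is open given $\bm{C}$.
\end{lemma}

\subsection{Probabilistic Interpretation}

Each variable takes values in a $\sigma$-finite measure space, and densities refer to the product measure. Integrals thus become sums for discrete variables. A conditional density is non-negative and integrates to one in its first argument. We set $0 \cdot \infty = 0$. The CI relation $\bm{A} \ci \bm{B} | \bm{C}$ holds when
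\[
f(\bm{a},\bm{b},\bm{c})f(\bm{c}) = f(\bm{a},\bm{c})f(\bm{b},\bm{c})
\]
almost everywhere. We do not assume positivity.

\section{Mixture of DAGs} \label{sec_mix}

We recall the framework of \cite{Strobl}, beginning with an example.

\subsection{Univariate Case} \label{sec_uni}

Let a single variable $T_1$ choose between two DAGs, as in Figure 2 of \cite{Strobl}. Both DAGs contain $T_1 \to X_2$ and $T_1 \to X_3$. The first also contains $X_1 \to X_2$, while the second contains $X_2 \to X_3$. Merging the DAGs creates the path $X_1 \to X_2 \to X_3$. No sample uses both edges of this path, and we will see that $X_1 \ci X_3$.

\subsection{Multivariate Case}

Let $\bm{Z} = \bm{X} \cup \bm{T}$, where $\bm{X} = \{X_1,\dots,X_p\}$ and $\bm{T} = \{T_1,\dots,T_s\}$. The mixture variables $\bm{T}$ are mutually independent, and an \textit{instantiation} $\bm{t}$ is any choice of one value for each of them. Every $\bm{t}$ has a DAG $\GG_{\bm{t}}$ over $\bm{Z}$ in which the mixture variables have no parents. Writing $\Pa_{\bm{t}}$ for parents in $\GG_{\bm{t}}$, the density at $\bm{T}=\bm{t}$ is
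\begin{equation} \label{eq_fac}
f(\bm{Z}) = \prod_{Z \in \bm{Z}} f(Z | \Pa_{\bm{t}}(Z)).
\end{equation}
Let $\bm{V}_i$ collect the mixture variables that are parents of $X_i$ in at least one DAG. The factor of $X_i$ is \textit{stationary} over the remaining mixture variables: as a function of $(\bm{x},\bm{t})$, it depends on $\bm{t}$ only through the values of $\bm{V}_i$.

\subsection{Global Markov Property}

Let $\GG^1,\dots,\GG^q$ list the distinct DAGs. The \textit{mixture graph} $\MM$ has one vertex for each $T_k$ and $q$ copies $X_i^1,\dots,X_i^q$ of each $X_i$. It contains $X_h^j \to X_i^j$ when $\GG^j$ contains $X_h \to X_i$, and it contains $T_k \to X_i^j$ for every $j$ when $T_k \in \bm{V}_i$. For $\bm{A} \subseteq \bm{Z}$, let $\bm{A}'$ denote all copies of members of $\bm{A}$, where each $T_k$ is its own only copy.

\begin{theorem}[Global Markov property; Theorem 1 of \cite{Strobl}] \label{thm_gmp}
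For any disjoint $\bm{A},\bm{B},\bm{C} \subseteq \bm{Z}$, the relation $\bm{A}' \ci_d \bm{B}' | \bm{C}'$ in $\MM$ implies $\bm{A} \ci \bm{B} | \bm{C}$.
\end{theorem}

We adopt a convention that removes idle edges. Keeping $\MM$ fixed, we reset $\Pa_{\bm{t}}(X_i)$ to consist of $\bm{V}_i$ and those parents in $\bm{X}$ on which the factor of $X_i$ actually depends at $\bm{t}$. Equation \eqref{eq_fac} still holds. The definition of $\MM$ and stationarity now give, respectively:
\begin{enumerate}
\item[(P1)] Each $\GG_{\bm{t}}$ becomes a subgraph of $\MM$ when we attach a suitable superscript $j$ to all of the $X_i$.
\item[(P2)] If $\bm{u}$ and $\bm{t}$ agree on $\bm{T} \cap \Pa_{\bm{t}}(Z)$, then $Z$ has the same parents and the same conditional density under $\bm{u}$ as under $\bm{t}$.
\end{enumerate}

\subsection{Strategy}

The proof has three steps. We first enlarge $\bm{A}$ and $\bm{B}$ until $\bm{D} = \bm{A} \cup \bm{B} \cup \bm{C}$ contains $\bm{T}$. We next trace parents backward from each member of $\bm{D}$ without entering $\bm{C}$. We call the resulting sets \textit{cones}, and we show that no chain of overlapping cones joins $\bm{A}$ to $\bm{B}$. We finally group the factors according to whether a chain from $\bm{A}$ reaches them.

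For instance, take $\bm{A} = \{X_1\}$, $\bm{B} = \{X_3\}$ and $\bm{C} = \emptyset$ in Section \ref{sec_uni}. The first step adds $T_1$ to $\bm{B}$. The cones across both DAGs are $\{X_1\}$, $\{T_1\}$, $\{X_3,T_1\}$ and $\{X_3,X_2,T_1\}$. The first cone meets none of the others, so the factor of $X_1$ splits off and $X_1 \ci \{X_3,T_1\}$.

Two mixture variables show how the second step works. Suppose that $T_1 \in \bm{A}$ switches on the edge $X_2 \to X_1$ and $T_2 \in \bm{B}$ switches on $X_2 \to X_3$, with $X_1 \in \bm{A}$ and $X_3 \in \bm{B}$. The cone $\{X_1,T_1,X_2\}$ at $\bm{t} = (1,0)$ overlaps the cone $\{X_3,T_2,X_2\}$ at $\bm{t} = (0,1)$. Each cone depends only on its own switch. Both thus occur at $\bm{t} = (1,1)$, where we find the d-connecting path $X_1 \leftarrow X_2 \to X_3$.

\section{Causal Inference over Mixtures} \label{sec_cim}

We now recover the second theorem of \cite{Strobl}. The derivation follows that paper, except that we prove the required lemma directly. Theorem \ref{thm_gmp} does not depend on this section.

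\subsection{Fused Graph}

The \textit{fused graph} $\FF$ over $\bm{Z}$ contains $Y \to Z$ when a copy of $Y$ is a parent of a copy of $Z$ in $\MM$. Split $\bm{Z}$ into observed, latent and selection variables $\bm{O}$, $\bm{L}$ and $\bm{S}$. The observed variables arrive in two or more ordered \textit{waves}. The density is \textit{longitudinal} if no observed variable is an ancestor in $\FF$ of a variable from an earlier wave.

We say that $\bm{W} \subseteq \bm{O} \setminus \{O_i,O_j\}$ \textit{separates} $O_i$ and $O_j$ if $O_i' \ci_d O_j' | \bm{W}' \cup \bm{S}'$ in $\MM$. It does so \textit{minimally} if no proper subset separates them. The next lemma adapts a familiar fact about one DAG \cite{Tian}:

\begin{lemma}[Lemma 1 of \cite{Strobl}] \label{lem_min}
If $\bm{W}$ minimally separates $O_i$ and $O_j$, then $\bm{W} \subseteq \Anc_{\FF}(\{O_i,O_j\} \cup \bm{S})$.
\end{lemma}

\subsection{Algorithm}

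CIM starts from the complete graph over $\bm{O}$ with every endpoint unmarked. A \textit{candidate} for $(O_i,O_j)$ is a set of current neighbors of $O_i$, other than $O_j$, whose waves lie between those of $O_i$ and $O_j$ inclusive. The algorithm uses a CI oracle as follows:
\begin{enumerate}
\item For $l = 0,1,\dots$, test each adjacent ordered pair with its candidates $\bm{W}$ of size $l$. Upon finding $O_i \ci O_j | \bm{W} \cup \bm{S}$, delete the edge and record $\bm{W}$.
\item On an edge between $O_i$ and $O_j$, mark an arrowhead at $O_j$ if the waves or prior knowledge exclude $O_j \in \Anc_{\FF}(O_i)$.
\item Consider each path $\langle O_i,O_j,O_k \rangle$ with non-adjacent ends and an arrowhead at $O_j$ on its first edge. If the recorded set for $O_i$ and $O_k$ omits $O_j$, search the candidates for $(O_i,O_k)$ and $(O_k,O_i)$ for a minimal separating set containing $O_j$.
\item For each such path, if the set from Step 1 or Step 3 contains $O_j$, mark a tail at $O_j$ on the second edge, provided that this endpoint is unmarked.
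\item Suppose that each edge of a path $\langle O_1,\dots,O_n \rangle$ has a tail at its earlier vertex, and that an edge between $O_1$ and $O_n$ is unmarked at $O_1$. Mark a tail there, and repeat.
\end{enumerate}

\begin{theorem}[Soundness; Theorem 2 of \cite{Strobl}] \label{thm_cim}
Assume a longitudinal density, correct prior knowledge and faithfulness, that is, the converse of Theorem \ref{thm_gmp}. Then the output of CIM has the following properties:
\begin{enumerate}
\item[(a)] No adjacent pair is separated by one of its candidates, and every non-adjacent pair is separated by a set lying between its two waves inclusive.
\item[(b)] On an edge between $O_i$ and $O_j$, an arrowhead at $O_j$ implies $O_j \notin \Anc_{\FF}(O_i)$, and a tail at $O_j$ implies $O_j \in \Anc_{\FF}(\{O_i\} \cup \bm{S})$.
\end{enumerate}
\end{theorem}

\section{Conclusion} \label{sec_conc}

We proved the global Markov property for a mixture of DAGs by moving a shortest chain of cones into a single DAG. The argument needs only the walk form of d-separation and Tonelli's theorem. It does not even assume the Markov property for one DAG, which it yields as the case $\bm{T} = \emptyset$.

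\begin{thebibliography}{99}

\bibitem{Strobl} E. V. Strobl, Causal discovery with a mixture of DAGs, arXiv:1901.09475. Journal version: Machine Learning (2023), doi:10.1007/s10994-022-06159-y.

\bibitem{Spirtes} P. Spirtes, Conditional independence in directed cyclic graphical models for feedback, Technical report, Carnegie Mellon University, 1994.

\bibitem{StroblGMP} E. V. Strobl, The global Markov property for a mixture of DAGs, arXiv:1909.05418, 2019.

\bibitem{Saeed} B. Saeed, S. Panigrahi, C. Uhler, Causal structure discovery from distributions arising from mixtures of DAGs, in: International Conference on Machine Learning, 2020. arXiv:2001.11940.

\bibitem{Varici} B. Var{\i}c{\i}, D. Katz-Rogozhnikov, D. Wei, P. Sattigeri, A. Tajer, Interventional causal discovery in a mixture of DAGs, in: Advances in Neural Information Processing Systems, 2024. arXiv:2406.08666.

\bibitem{Lauritzen} S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990) 491--505.

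\bibitem{Darwiche} A. Darwiche, Modeling and Reasoning with Bayesian Networks, Cambridge University Press, 2009.

\bibitem{Zhang} A. Zhang, Q. Luo, L. Bielicke, E. Jun, A. Chlipala, Causality and semantic separation, Proceedings of the ACM on Programming Languages 10 (PLDI) (2026), Article 196. arXiv:2604.22041.

\bibitem{Milch} B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, A. Kolobov, Approximate inference for infinite contingent Bayesian networks, in: Artificial Intelligence and Statistics, 2005.

\bibitem{Shachter} R. D. Shachter, Bayes-ball: the rational pastime, in: Uncertainty in Artificial Intelligence, 1998.

\bibitem{Koster} J. T. A. Koster, Marginalizing and conditioning in graphical models, Bernoulli 8 (2002) 817--840.

\bibitem{Tian} J. Tian, A. Paz, J. Pearl, Finding minimal d-separators, Technical Report R-254, University of California, Los Angeles, 1998.

\end{thebibliography}

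\section{Appendix}

\subsection{Proofs}

\noindent\textbf{Lemma \ref{lem_walk}.} \textit{We have $\bm{A} \ci_d \bm{B} | \bm{C}$ if and only if no walk between $\bm{A}$ and $\bm{B}$ is open given $\bm{C}$.}

\begin{proof}
A d-connecting path becomes an open walk if, at each collider outside $\bm{C}$, we insert a trip down a shortest directed path to $\bm{C}$ and back.

Conversely, given an open walk, take a shortest walk with the same ends whose colliders lie in $\Anc_{\GG}(\bm{C})$ and whose non-colliders lie outside $\bm{C}$. If a vertex $Y$ repeats, cut out the part between two of its occurrences. If $Y$ becomes a non-collider, then one of those occurrences was a non-collider, so $Y \notin \bm{C}$. If $Y$ becomes a collider, then following the arrows of the old walk from the first occurrence leads to a collider, so $Y \in \Anc_{\GG}(\bm{C})$. An endpoint requires no condition. The shorter walk contradicts our choice, so the chosen walk is a d-connecting path.
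\end{proof}

\noindent\textbf{Theorem \ref{thm_gmp}.} \textit{For any disjoint $\bm{A},\bm{B},\bm{C} \subseteq \bm{Z}$, the relation $\bm{A}' \ci_d \bm{B}' | \bm{C}'$ in $\MM$ implies $\bm{A} \ci \bm{B} | \bm{C}$.}

\begin{proof}
By Lemma \ref{lem_walk}, no walk between $\bm{A}'$ and $\bm{B}'$ in $\MM$ is open given $\bm{C}'$.

\medskip
\noindent\textit{Step 1: absorb the mixture variables.} Let $T_k \notin \bm{A} \cup \bm{B} \cup \bm{C}$. Open walks from $T_k$ to both $\bm{A}'$ and $\bm{B}'$ would concatenate into an open walk, because $T_k$ has no parents. We therefore preserve the hypothesis by adding $T_k$ to $\bm{A}$ if it has no open walk to $\bm{B}'$, and to $\bm{B}$ otherwise. This only strengthens the conclusion. Repeating, we may assume that $\bm{D} = \bm{A} \cup \bm{B} \cup \bm{C}$ contains $\bm{T}$.

\medskip
\noindent\textit{Step 2: no chain joins $\bm{A}$ to $\bm{B}$.} Fix a value $\bm{c}$ of $\bm{C}$. From here on, all instantiations agree with $\bm{c}$ on $\bm{T} \cap \bm{C}$. For $Y \in \bm{D}$, the \textit{cone} $\bm{K}_{\bm{t}}(Y)$ is the smallest set that contains $Y$ and includes $\Pa_{\bm{t}}(Z) \setminus \bm{C}$ for each of its members $Z$. The parents of its members lie in $\bm{K}_{\bm{t}}(Y) \cup \bm{C}$, so (P2) gives:
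\begin{enumerate}
\item[($*$)] If $\bm{u}$ and $\bm{t}$ agree on $\bm{T} \cap \bm{K}_{\bm{t}}(Y)$, then the members of $\bm{K}_{\bm{t}}(Y)$ keep their parents and conditional densities under $\bm{u}$. In particular, $\bm{K}_{\bm{u}}(Y) = \bm{K}_{\bm{t}}(Y)$.
\end{enumerate}
A \textit{chain} is a sequence of cones $\bm{K}_i = \bm{K}_{\bm{t}_i}(Y_i)$, $1 \leq i \leq m$, in which consecutive cones intersect. Suppose that some chain has $\bm{K}_1$ meeting $\bm{A}$ and $\bm{K}_m$ meeting $\bm{B}$, and take a shortest one. Then only $\bm{K}_1$ meets $\bm{A}$, and only $\bm{K}_m$ meets $\bm{B}$.

Let $\bm{u}$ agree with $\bm{t}_1$ on $\bm{T} \cap \bm{A}$ and with $\bm{t}_m$ on $\bm{T} \cap \bm{B}$. A mixture variable in $\bm{K}_i$ lies in $\bm{A}$ (so $i=1$), in $\bm{B}$ (so $i=m$) or in $\bm{C}$. It thus has the same value under $\bm{u}$ and $\bm{t}_i$. By ($*$), we have $\bm{K}_i = \bm{K}_{\bm{u}}(Y_i)$ for every $i$, so the entire chain lies in the one DAG $\GG_{\bm{u}}$. The $Y_i$ are then distinct by minimality.

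Pick $J_0 \in \bm{K}_1 \cap \bm{A}$, $J_m \in \bm{K}_m \cap \bm{B}$ and $J_i \in \bm{K}_i \cap \bm{K}_{i+1}$ for $0<i<m$. No $J_i$ lies in $\bm{C}$, because $\bm{K}_i \cap \bm{C} \subseteq \{Y_i\}$. Directed paths inside the cones, possibly of length zero, form the following walk in $\GG_{\bm{u}}$:
\[
J_0 \dashrightarrow Y_1 \dashleftarrow J_1 \dashrightarrow Y_2 \dashleftarrow \cdots \dashrightarrow Y_m \dashleftarrow J_m.
\]
Every collider is some $Y_i$ and so lies in $\bm{D}$. A member of $\bm{C}$ can occur only as some $Y_i$ with both adjoining paths of positive length, and hence as a collider. A shortest subwalk between $\bm{A}$ and $\bm{B}$ has no interior vertex in $\bm{A} \cup \bm{B}$, so it is open given $\bm{C}$. By (P1), its copy in $\MM$ joins $\bm{A}'$ to $\bm{B}'$ and is open given $\bm{C}'$, a contradiction.

\medskip
\noindent\textit{Step 3: factorize.} Let $\bm{R}$ be the union of the cones in all chains whose first cone meets $\bm{A}$. Then $\bm{A} \subseteq \bm{R}$, and every cone lies inside or outside of $\bm{R}$ entirely. Step 2 gives $\bm{B} \cap \bm{R} = \emptyset$.

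Values $\bm{a}$ and $\bm{b}$, together with $\bm{c}$, determine an instantiation $\bm{t}$. Put
\[
\bm{N}_1 = \bigcup_{Y \in \bm{D} \cap \bm{R}} \bm{K}_{\bm{t}}(Y) \subseteq \bm{R}, \qquad
\bm{N}_2 = \bigcup_{Y \in \bm{D} \setminus \bm{R}} \bm{K}_{\bm{t}}(Y) \subseteq \bm{Z} \setminus \bm{R}.
\]
These sets partition $\Anc_{\GG_{\bm{t}}}(\bm{D})$, as we see by following a directed path until it first hits $\bm{D}$. Integrate all other variables out of \eqref{eq_fac}, children before parents; each of their factors integrates to one. The parents of members of $\bm{N}_i$ lie in $\bm{N}_i \cup \bm{C}$, so Tonelli's theorem yields
\[
f(\bm{a},\bm{b},\bm{c}) = I_1 I_2, \qquad I_i = \int \prod_{Z \in \bm{N}_i} f(Z | \Pa_{\bm{t}}(Z)) \; d(\bm{N}_i \setminus \bm{D}).
\]
The set $\bm{N}_1 \cup \bm{C}$ avoids $\bm{B}$. By ($*$), changing $\bm{b}$ alters neither $\bm{N}_1$ nor its factors, so $I_1$ does not depend on $\bm{b}$. Likewise, $I_2$ does not depend on $\bm{a}$. For all values $\tilde{\bm{a}}$ and $\tilde{\bm{b}}$, we therefore have
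\[
f(\bm{a},\bm{b},\bm{c}) f(\tilde{\bm{a}},\tilde{\bm{b}},\bm{c}) = f(\bm{a},\tilde{\bm{b}},\bm{c}) f(\tilde{\bm{a}},\bm{b},\bm{c}).
\]
Integrating over $\tilde{\bm{a}}$ and $\tilde{\bm{b}}$ gives $f(\bm{a},\bm{b},\bm{c}) f(\bm{c}) = f(\bm{a},\bm{c}) f(\bm{b},\bm{c})$. Since $\bm{c}$ was arbitrary, $\bm{A} \ci \bm{B} | \bm{C}$.
\end{proof}

\noindent\textbf{Lemma \ref{lem_min}.} \textit{If $\bm{W}$ minimally separates $O_i$ and $O_j$, then $\bm{W} \subseteq \Anc_{\FF}(\{O_i,O_j\} \cup \bm{S})$.}

\begin{proof}
Let $\bm{E} = \Anc_{\FF}(\{O_i,O_j\} \cup \bm{S})$ and suppose that $\bm{W} \not\subseteq \bm{E}$. By minimality, some walk between $O_i'$ and $O_j'$ is open given $(\bm{W} \cap \bm{E})' \cup \bm{S}'$. Each of its vertices is an ancestor in $\MM$ of an endpoint or a collider. The endpoints and colliders lie in $\bm{E}'$, which is closed under taking parents in $\MM$. The whole walk thus lies in $\bm{E}'$. It is then also open given $\bm{W}' \cup \bm{S}'$, a contradiction.
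\end{proof}

\noindent\textbf{Theorem \ref{thm_cim}.} \textit{Given a longitudinal density, correct prior knowledge and faithfulness, the output of CIM has properties (a) and (b).}

\begin{proof}
Theorem \ref{thm_gmp} and faithfulness make the oracle report exactly the separating sets. Neighbor sets only shrink in Step 1 of CIM, so each surviving pair was tested with all of its final candidates. Each deleted pair has its recorded set. This proves (a). A recorded set is also minimal, because its proper subsets were tested at smaller values of $l$.

The arrowheads are correct by assumption. When Step 4 marks a tail, Lemma \ref{lem_min} gives $O_j \in \Anc_{\FF}(\{O_i,O_k\} \cup \bm{S})$, and the arrowhead excludes $O_j \in \Anc_{\FF}(O_i)$. Hence $O_j \in \Anc_{\FF}(\{O_k\} \cup \bm{S})$. Step 5 preserves (b) because ancestry is transitive.
\end{proof}

\subsection{Comparison to Previous Proofs}

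The argument in \cite{Strobl} moralizes the smallest ancestral set in $\MM$ that contains $\bm{A}' \cup \bm{B}' \cup \bm{C}'$ and is closed under taking copies. It then uses three levels of cases to place all copies of each variable on one side. It finally factorizes over cliques in each DAG and recombines the factorizations. Step 2 above replaces the moralization and the case analysis, while Step 1 removes the need to sum over DAGs.

The original argument also has a gap as written. It asserts that $\bm{C}'$ separates $\bm{A}'$ from $\bm{B}'$ in that moral graph, but closing under copies can destroy separation. In the example of Section \ref{sec_uni}, we have $X_1' \ci_d X_3'$. The ancestor $X_2^2$ of $X_3^2$ however brings in the copy $X_2^1$, so the moral graph contains the path $X_1^1 - X_2^1 - T_1 - X_3^1$. Our proof avoids this problem because each cone consists of ancestors in its own DAG.

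The proof in \cite{Saeed} treats one latent mixture variable with finitely many values. That variable is d-separated from one side, say $\bm{A}$, and a separate technical result (Lemma 3.3 there) shows that $f(\bm{A}|\bm{C})$ is the same in every component. With several mixture variables, both $f(\bm{A}|\bm{C})$ and $f(\bm{B}|\bm{C})$ may vary across components, so this invariance is unavailable. The three steps above cover the special case and the general case together.

\end{document}
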